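# No Polynomial-Factor Maximum Search in Tensors with Commuting Factors, Assuming ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest entry of a CP tensor with $R$ nonnegative components can be approximated within a factor $R$, whatever the order of the tensor. Learned factors usually have both signs, and a guarantee polynomial in $R$ is desirable for them too. We study this question for tensors whose entries are given by products of commuting $R\times R$ matrices. The CP model is the diagonal case, and every unfolding of such a tensor has rank at most $R$. Assuming the Exponential Time Hypothesis (ETH), we prove that no polynomial-time algorithm approximates the largest entry within $R^{c\log\log R}$, for an absolute constant $c>0$, even when all entries are positive. Under the same assumption, at every sufficiently large fixed order $N$, the factor $R^{c\log N}$ cannot be reached with a running time of exponent $N^c$. For the CP model itself we obtain a dichotomy. Under ETH, either no factor polynomial in the number of components is achievable in polynomial time, or the $d\times d$ determinant has border rank $d^{\Omega(d)}$, far above the lower bounds known to us.

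## 1 Introduction

A factorization describes a huge tensor with few parameters, and any single entry is cheap to evaluate. Recommendation, link prediction and probabilistic inference ask for more, since they need the entries that are largest. It is natural to hope that low rank makes this search easy, at least up to a factor polynomial in the rank.

Lu, Hu and Zeng [2017] studied the search problem for the CANDECOMP/PARAFAC (CP) model, in which a tensor $\mathcal X\in\mathbb R^{L_1\times\cdots\times L_N}$ has entries

$$x_{\boldsymbol i}=\sum_{r=1}^R a^{(1)}_{i_1r}\cdots a^{(N)}_{i_Nr}.\tag{1}$$

Their method draws index tuples in proportion to the $k$-th power of the entries. Its sampling law and concentration bound are proved for nonnegative factors. In that case a factor $R$ is easy to guarantee: maximize each component separately and keep the best tuple. With signed factors the components can cancel, and this argument fails.

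Two properties of Eq.(1) survive cancellation. Weighted sums of powers of the entries can be computed without listing the entries. Also, for every split of the modes into two sets, the resulting matrix, called an unfolding, has rank at most $R$. Both properties hold for every *commuting factorization of width $R$*:

$$x_{\boldsymbol i}=\boldsymbol u^{T}\boldsymbol A^{(1)}_{i_1}\boldsymbol A^{(2)}_{i_2}\cdots\boldsymbol A^{(N)}_{i_N}\boldsymbol v,\tag{2}$$

where $\boldsymbol u,\boldsymbol v\in\mathbb Q^R$ and all the matrices $\boldsymbol A^{(n)}_j\in\mathbb Q^{R\times R}$ commute. This is a tensor train whose cores may be multiplied in any order. Diagonal cores give Eq.(1).

An algorithm *approximates the maximum within $\alpha$* if it outputs a number between $\alpha^{-1}\max_{\boldsymbol i}x_{\boldsymbol i}$ and $\max_{\boldsymbol i}x_{\boldsymbol i}$. This is no harder than finding an entry in that range. All our hard tensors have positive entries, so the largest entry is also the largest in magnitude. We prove three results, each assuming ETH, with an absolute constant $c>0$.

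1. For commuting factorizations, no polynomial-time algorithm reaches the factor $R^{c\log\log R}$ (Theorem 1). This exceeds every polynomial in the input length of the hard instances.
2. For commuting factorizations of any sufficiently large fixed order $N$, no algorithm reaches $R^{c\log N}$ in time $O(S^{N^c})$, where $S$ is the input length (Theorem 2).
3. If signed CP tensors admit a polynomial-time approximation within a polynomial in the number of components, then the $d\times d$ determinant has border rank $d^{\Omega(d)}$ (Theorem 3).

The first two results use cores that are not diagonalizable. We do not prove, from ETH alone, superpolynomial hardness in the number of CP components.

## 2 Related Work

For $N=2$ the problem is maximum all-pairs dot-product search [Ballard *et al.*, 2015]. For higher orders, exact search in CP tensors is NP-hard [Sidiropoulos *et al.*, 2022]. Practical methods use sampling [Lu *et al.*, 2017] or entrywise powers followed by rank truncation [Reynolds *et al.*, 2016; Grasedyck *et al.*, 2019].

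The closest result is that of Conaty *et al.* [2017] on mixtures of product distributions, which are nonnegative CP tensors. They give the factor $R$ and show that $R^{1-\varepsilon}$ is NP-hard. To our knowledge, this was also the strongest hardness known for Eq.(2). For general tensor trains, large gaps are obtained by concatenating copies of a hard instance, such as those of Lyngsø and Pedersen [2002]. That construction does not keep the cores commuting, and the ranks of the unfoldings that split every copy multiply.

In algebraic complexity, Eq.(2) is known as a commutative read-once oblivious branching program. Ramya and Tengse [2022] study whether this model is stronger than its diagonal case. Bhargava and Tengse [2024] construct such programs of single-exponential width for the determinant. The tensor rank of the $d\times d$ determinant is at most the Bell number $d^{(1-o(1))d}$ [Houston *et al.*, 2024], a bound improved by Ju *et al.* [2026]. The lower bounds known to us, for tensor rank and for sums of products of $d$ linear forms [Nisan and Wigderson, 1997], are single-exponential.

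Our reduction uses a determinant to turn a gap in the length of a vector into a gap that outgrows the width. To create the first gap we use tools from probabilistically checkable proofs:

- low-degree encodings with long vector symbols, as in Guruswami *et al.* [2024];
- vanishing-polynomial certificates [Ben-Sasson and Sudan, 2008];
- the common-neighbor argument of Raz and Safra [1997].

Dinur and Manurangsi [2018] give a related subexponential reduction with a polynomial gap. We need the dimension to stay linear in the formula size for each fixed gap, so we prove this step in full.

## 3 Hiding a Formula in a Determinant

The determinant of a sum of $p\times p$ matrices, one chosen in each mode, has a commuting factorization of width $2^{O(p)}$. Yet it depends on many more than $p$ numbers, and scaling them by $g$ scales it by $g^p$. We therefore encode a formula with many more than $p$ clauses in a sum of vectors that can be long only if the formula is satisfiable. We then spread the coordinates of this sum over a matrix.

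ETH says that for some $\delta>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\delta s})$ [Impagliazzo and Paturi, 2001; Impagliazzo *et al.*, 2001]. Algorithms are deterministic. The proofs apply unchanged to bounded-error randomized algorithms under the randomized form of ETH.

We may assume that each clause has at most three literals and each variable occurs in exactly three clauses. For this, replace the occurrences of each variable by copies joined in a cycle of implications, and pad with clauses $\xi\vee\neg\xi$. The size grows linearly, and there are at most as many variables as clauses.

Logarithms are to base 2. Let $\kappa\ge2^{200}$ be a power of two with $\kappa^{35}\le s$. Let $M$ be a multiple of $\kappa^{35}$ with $2s\le M\le3s$, and put

$$K=\kappa^3,\quad q=\kappa^{16},\quad D=\kappa^{17},\quad \ell=\lceil 2s/K^3\rceil,\quad m=qM,\quad p=m/D=M/\kappa.$$

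### 3.1 Labels

Let $\mathbb F$ be the field with $q$ elements, and let $H\subset\mathbb F$ have $K$ elements. Write $e_h$ for the Lagrange polynomial of degree $K-1$ that is $1$ at $h\in H$ and $0$ on the rest of $H$. Let $V(t)=\prod_{h\in H}(t-h)$.

Assign each clause $C$ to a *group* $\gamma(C)\in H$. A variable $\xi$ occurring in $C_1,C_2,C_3$ has the *cell*

$$z_\xi=(\gamma(C_1),\gamma(C_2),\gamma(C_3))\in H^3.$$

Section 6 finds an assignment with at most $\ell$ variables in each cell and at most $K^2\ell$ clauses in each group. Give each variable a *slot* $c_\xi\in[\ell]$, distinct within its cell. Give each clause a *tag* in $H\times H\times[\ell]$, distinct within its group.

For $t\in\mathbb F$, let $X_t\subset\mathbb F^3$ be the union of the three planes $\{z_j=t\}$. If $\xi$ occurs in $C$, let $z_{C,\xi}(t)\in X_t$ be $z_\xi$ with the coordinate belonging to $C$ replaced by $t$. Thus $z_{C,\xi}(\gamma(C))=z_\xi$. Write a literal as $(\xi,\sigma)$, where $\sigma\in\{0,1\}\subset\mathbb F$ is the value that makes it true.

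A *label* of $t$ is a pair of maps $f,g:X_t\to\mathbb F^\ell$ with two properties. First, on each of the three planes, both maps are polynomials of degree less than $3K$ in each free variable. Second, for every tag $(a,a',j)$,

$$\sum_{C\text{ with tag }(a,a',j)}e_{\gamma(C)}(t)\prod_{(\xi,\sigma)\in C}\Big(f\big(z_{C,\xi}(t)\big)_{c_\xi}-\sigma\Big)=V(t)\,g(t,a,a')_j.\tag{3}$$

Labels of distinct $t,t'$ are *consistent* if they agree on $X_t\cap X_{t'}$. Since $\ell\le3s/K^3$, counting coefficients bounds the number of labels of each $t$ by

$$q^{6(3K)^2\ell}\le q^{162s/K}\le2^{s/\kappa^2}.$$

### 3.2 One List for Each Mode

Section 6 assigns a codeword $\chi(\phi)\in\{\pm1\}^M$ to each label $\phi$, so that distinct labels of the same $t$ satisfy

$$\langle\chi(\phi),\chi(\phi')\rangle\le2M/\kappa.\tag{4}$$

Fix $I\subset\mathbb F$ with $|I|=\kappa$. There are $N=q(q-1)$ modes, one for each pair $(\alpha,\beta)\in\mathbb F^2$ with $\beta\ne0$. The mode $n$ belonging to $(\alpha,\beta)$ has the point set $T_n=\alpha+\beta I$. Each $t$ lies in $T_n$ for exactly $W=\kappa(q-1)$ modes.

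View $\mathbb R^m$ as $q$ blocks of length $M$, indexed by $\mathbb F$. The list of mode $n$ contains the zero vector. It also contains one vector for every pairwise consistent choice of labels $(\phi_t)_{t\in T_n}$. That vector has $\chi(\phi_t)$ in block $t\in T_n$ and zeros elsewhere. Denote the listed vectors by $\boldsymbol y^{(n)}_1,\dots,\boldsymbol y^{(n)}_{L_n}$, where $L_n\le2^{s/\kappa}+1$. For an index tuple $\boldsymbol i$, let

$$\boldsymbol y_{\boldsymbol i}=\boldsymbol y^{(1)}_{i_1}+\cdots+\boldsymbol y^{(N)}_{i_N}.$$

Every coordinate of $\boldsymbol y_{\boldsymbol i}$ has magnitude at most $W$.

### 3.3 The Tensor

Index the rows of a $D^2\times D^2$ matrix by the points of the affine plane over the field with $D$ elements, and its columns by the non-vertical lines. Mark the $D^3$ positions where the point lies on the line. Each row has $D$ marked positions, and two distinct rows share at most one marked column.

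Take a block-diagonal matrix with $J=m/D^3$ such blocks. It has size $p\times p$ and $m$ marked positions. Let $\boldsymbol Y(\boldsymbol y)$ carry the coordinates of $\boldsymbol y\in\mathbb R^m$ in the marked positions, in a fixed order, and zeros elsewhere. With the integer $\lambda=W^2D/\kappa$ and $\boldsymbol Y=\boldsymbol Y(\boldsymbol y_{\boldsymbol i})$, define

$$x_{\boldsymbol i}=\det(\lambda\boldsymbol I+\boldsymbol Y\boldsymbol Y^T)=\det\begin{pmatrix}\lambda\boldsymbol I&\boldsymbol Y\\-\boldsymbol Y^T&\boldsymbol I\end{pmatrix}.\tag{5}$$

Every entry is a positive integer.

### 3.4 Theoretical Analysis

We first analyze the labels, then the length of $\boldsymbol y_{\boldsymbol i}$, and finally the entries and the width of the tensor.

**Lemma 1.** *If the formula is satisfiable, the elements of $\mathbb F$ have pairwise consistent labels.*

*Proof.* Fix a satisfying assignment. Interpolate a map $f:\mathbb F^3\to\mathbb F^\ell$, of degree less than $K$ in each variable, such that $f(z_\xi)_{c_\xi}$ is the value of $\xi$.

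For each tag, the left side of Eq.(3) is a polynomial in $t$ of degree at most $4K-4$. At $t=h\in H$, only a clause of group $h$ can contribute. Its product vanishes because the clause is satisfied. So the left side equals $V(t)Q_{a,a',j}(t)$ with $\deg Q_{a,a',j}<3K$. Set

$$g(z_1,z_2,z_3)_j=\sum_{a,a'\in H}Q_{a,a',j}(z_1)\,e_a(z_2)\,e_{a'}(z_3).$$

The restrictions of $(f,g)$ to the sets $X_t$ are pairwise consistent labels. □

**Lemma 2.** *Suppose the formula is unsatisfiable, and give each $t\in\mathbb F$ at most one label. Then at most a fraction $6\kappa^{-5}$ of the ordered pairs $t\ne t'$ have consistent labels.*

*Proof.* Join $t$ and $t'$ by an edge when they have consistent labels. We prove two properties of this graph.

*Non-adjacent vertices have fewer than $3K$ common neighbors.* We may assume that both $t$ and $t'$ are labeled. The set $X_t\cap X_{t'}$ is a union of lines, each with one coordinate $t$, another $t'$, and the third free. The two labels differ on one of these lines. Both have degree less than $3K$ there, so they agree at fewer than $3K$ of its points. A common neighbor $t''$ forces agreement at the point whose free coordinate is $t''$, because that point lies in $X_{t''}$.

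*There is no clique of size $10K$.* Suppose $T$ is one, and choose $U\subset T$ with $|U|=3K$. The labels of $T$ define a single function on $\bigcup_{t\in T}X_t$. Let $(f,g)$ be its interpolant on $U^3$, of degree less than $3K$ in each variable.

For $t\in U$, the label of $t$ agrees with $(f,g)$ on a $U\times U$ grid in each plane of $X_t$, and hence on all of $X_t$. For $t\in T\setminus U$, the corresponding grids lie in $\bigcup_{t'\in U}X_{t'}$, so the same conclusion holds.

Thus $(f,g)$ satisfies Eq.(3) at $10K$ values of $t$. Both sides have degree at most $K-1+3(3K-1)<10K$, so Eq.(3) holds identically. For a clause $C$, take its tag and put $t=\gamma(C)$. This gives

$$\prod_{(\xi,\sigma)\in C}\big(f(z_\xi)_{c_\xi}-\sigma\big)=0.$$

Setting $\xi$ true exactly when $f(z_\xi)_{c_\xi}=1$ now satisfies every clause, a contradiction.

Let $k_t$ be the degree of $t$. By Turán's theorem, a graph on $k$ vertices with no clique of size $10K$ has at least $k^2/(10K)-k$ ordered pairs of distinct non-adjacent vertices. Apply this inside each neighborhood and use the first property:

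$$\sum_t\Big(\frac{k_t^2}{10K}-k_t\Big)\le(3K-1)\,q(q-1).$$

Since $\sum_tk_t\le q(q-1)$, we get $\sum_tk_t^2\le30K^2q(q-1)$. By the Cauchy–Schwarz inequality,

$$\frac{\sum_tk_t}{q(q-1)}\le K\sqrt{\frac{30}{q-1}}\le\frac{6K}{\sqrt q}=6\kappa^{-5}.\qquad\square$$

**Lemma 3.** *If the formula is satisfiable, some $\boldsymbol y_{\boldsymbol i}$ lies in $\{\pm W\}^m$. Otherwise every $\boldsymbol i$ satisfies $\|\boldsymbol y_{\boldsymbol i}\|_2^2\le5W^2m/\kappa$.*

*Proof.* In the first case, let every mode use the labels $\phi_t$ of Lemma 1. Block $t$ of the sum is then $W\chi(\phi_t)$.

In the second case, fix $\boldsymbol i$. Among the $W$ modes containing $t$, let $\mu_t(\phi)$ be the fraction that give $t$ the label $\phi$. These fractions sum to at most $1$. Call $\phi$ *popular* if $\mu_t(\phi)\ge1/\kappa$, and let $\pi_t$ be the total mass of the popular labels of $t$. By Eq.(4), the squared norm of block $t$ is at most

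$$W^2M\Big(\sum_\phi\mu_t(\phi)^2+\frac2\kappa\Big)\le W^2M\Big(\pi_t+\frac3\kappa\Big).$$

It remains to show that the average of $\pi_t$ is at most $2/\kappa$.

Call an ordered pair $t\ne t'$ *good* if some popular label of $t$ is consistent with some popular label of $t'$. Each $t$ has at most $\kappa$ popular labels. Choose one uniformly and independently wherever one exists. A good pair becomes consistent with probability at least $\kappa^{-2}$. By Lemma 2, the fraction of good pairs is therefore at most $6\kappa^{-3}$.

Let $r_n$ be the number of points to which mode $n$ gives a popular label. Any two of these points form a good pair. For distinct $\iota,\iota'\in I$ and a uniformly random mode, $(\alpha+\beta\iota,\alpha+\beta\iota')$ is a uniformly random ordered pair of distinct points. Hence

$$\mathbb E_n[r_n]\le1+\mathbb E_n[r_n(r_n-1)]\le1+\kappa^2\cdot6\kappa^{-3}\le2.$$

Finally, $W\sum_t\pi_t=\sum_nr_n\le2N$ and $qW=\kappa N$. So the average of $\pi_t$ is at most $2/\kappa$. □

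**Lemma 4.** *Let $\tau=(6\lambda)^p$. If the formula is unsatisfiable, $\max_{\boldsymbol i}x_{\boldsymbol i}\le\tau$. If it is satisfiable, $\max_{\boldsymbol i}x_{\boldsymbol i}\ge\kappa^{p/9}\tau$.*

*Proof.* In the first case, Lemma 3 gives

$$\operatorname{tr}(\boldsymbol Y\boldsymbol Y^T)=\|\boldsymbol y_{\boldsymbol i}\|_2^2\le5W^2Dp/\kappa=5\lambda p.$$

The eigenvalues of $\lambda\boldsymbol I+\boldsymbol Y\boldsymbol Y^T$ are positive and have mean at most $6\lambda$. Their product is therefore at most $\tau$.

In the second case, take $\boldsymbol y_{\boldsymbol i}\in\{\pm W\}^m$ and let

$$\boldsymbol G=\frac{\boldsymbol Y\boldsymbol Y^T}{W^2D}=\frac{\boldsymbol Y\boldsymbol Y^T}{\kappa\lambda}.$$

This matrix is positive semidefinite with unit diagonal. Each row has fewer than $D^2$ other nonzero entries. They have magnitude $1/D$, since two rows of $\boldsymbol Y$ share at most one marked column. Thus $\operatorname{tr}\boldsymbol G=p$ and $\operatorname{tr}\boldsymbol G^2\le2p$, whatever the signs in $\boldsymbol y_{\boldsymbol i}$.

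The eigenvalues of $\boldsymbol G$ that are at least $1/2$ sum to at least $p/2$. By the Cauchy–Schwarz inequality, there are at least $(p/2)^2/(2p)=p/8$ of them. Since $\kappa\ge2^{200}$,

$$x_{\boldsymbol i}=\lambda^p\det(\boldsymbol I+\kappa\boldsymbol G)\ge\lambda^p(\kappa/2)^{p/8}\ge\kappa^{p/9}\tau.\qquad\square$$

**Lemma 5.** *The tensor in Eq.(5) has an integer commuting factorization of width $R=16^p$. It can be computed from the formula in time $2^{O(s/\kappa)}$, with an absolute constant in the exponent.*

*Proof.* We use the classical expression of the determinant in an exterior algebra. Take $4p$ anticommuting generators $\theta_1,\dots,\theta_{2p},\theta'_1,\dots,\theta'_{2p}$. The algebra has dimension $16^p$. For a $2p\times2p$ matrix $\boldsymbol P$, put

$$E(\boldsymbol P)=\prod_{a,b}\big(1+P_{ab}\,\theta_a\theta'_b\big).$$

The elements $\theta_a\theta'_b$ commute and square to zero. So the elements $E(\boldsymbol P)$ commute, and $E(\boldsymbol P+\boldsymbol Q)=E(\boldsymbol P)E(\boldsymbol Q)$.

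For a permutation $\pi$, we have $\prod_a\theta_a\theta'_{\pi(a)}=\operatorname{sgn}(\pi)\prod_a\theta_a\theta'_a$. Hence the coefficient of $\prod_a\theta_a\theta'_a$ in $E(\boldsymbol P)$ is $\det\boldsymbol P$.

Since $\boldsymbol Y(\cdot)$ is linear, the block matrix in Eq.(5) has the form $\boldsymbol P_0+\sum_n\boldsymbol P^{(n)}_{i_n}$, where $\boldsymbol P_0=\operatorname{diag}(\lambda\boldsymbol I,\boldsymbol I)$. Let $\boldsymbol A^{(n)}_j$ be multiplication by $E(\boldsymbol P^{(n)}_j)$ in the monomial basis. Let $\boldsymbol v=E(\boldsymbol P_0)$, and let $\boldsymbol u$ extract the coefficient above. This gives Eq.(2).

The groups and codewords take time $2^{O(s/\kappa)}$ by Section 6. The labels and lists can be enumerated within the same bound. The cores have size $16^p\le2^{12s/\kappa}$, and their entries have $\operatorname{poly}(s)$ bits. Polynomial factors in $s$ are absorbed because $s/\kappa\ge s^{34/35}$. □

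In terms of the width, the gap in Lemma 4 is

$$\kappa^{p/9}=R^{(\log\kappa)/36}.\tag{6}$$

An approximation within any smaller factor decides the formula, because its output exceeds $\tau$ exactly when the formula is satisfiable. From now on, $c=1/1296$ and $S$ denotes the input length.

**Theorem 1.** *Assume ETH. No algorithm running in polynomial time, or even in time $2^{O((\log S)^{1+c})}$, approximates the maximum of a tensor given by a commuting factorization of width $R$ within*

$$R^{c\log\log R}.$$

*This holds even if all entries are positive integers, $N\le\log R$, every $L_n\le R$, and $S=R^{O(1)}$.*

*Proof.* For large $s$, take the largest power of two $\kappa$ with $\kappa^{35}\le s$. Then $s<(2\kappa)^{35}\le\kappa^{36}$. Since $\log R=4p\le s$, we have $\log\log R<36\log\kappa$. So the gap in Eq.(6) exceeds $R^{c\log\log R}$.

We have $\log R\ge8s/\kappa$ and $N<\kappa^{32}\le s/\kappa$, which give the stated restrictions. The reduction takes time $2^{O(s^{34/35})}$, and $(\log S)^{1+c}=o(s)$. The formula would thus be decided in time $2^{o(s)}$, contrary to ETH. □

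**Theorem 2.** *Assume ETH. For every sufficiently large fixed $N$, no algorithm running in time $O(S^{N^c})$ approximates within $R^{c\log N}$ the maximum of a positive order-$N$ tensor given by a commuting factorization of width $R$.*

*Proof.* Take the largest power of two $\kappa$ with $\kappa^{32}\le N$, so that $N<\kappa^{33}$. Apply the reduction to formulas with $s\ge\kappa^{35}$. Pad the order to $N$ with modes of size one and identity cores. The gap in Eq.(6) exceeds $R^{c\log N}$.

The total time is $2^{O(sN^c/\kappa)}\le2^{O(s\kappa^{33c-1})}$, with an absolute constant in the exponent. For large enough $N$ this is $O(2^{\delta s})$, contrary to ETH. □

## 4 Maximum Search in CP Tensors

We now return to Eq.(1). Call a function of $\boldsymbol i$ *additive* if it has the form $\sum_na_n(i_n)$ with rational values. Every entry of the block matrix in Eq.(5) is additive. The next lemma combines polarization with the duality trick of Saxena [2008].

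**Lemma 6.** *A product of $e$ additive functions has a rational CP decomposition with $2^e(eN+1)$ components. It can be computed in time polynomial in $2^e$ and the input length.*

*Proof.* For additive functions $w_1,\dots,w_e$,

$$w_1\cdots w_e=\frac1{2^e\,e!}\sum_{\varepsilon\in\{\pm1\}^e}\varepsilon_1\cdots\varepsilon_e\Big(\sum_j\varepsilon_jw_j\Big)^e.$$

Each inner sum is an additive function $\sum_na_n(i_n)$. Its $e$-th power is $e!$ times the coefficient of $z^e$ in

$$\prod_{n=1}^N\ \sum_{j=0}^e\frac{(z\,a_n(i_n))^j}{j!}.$$

This polynomial has degree at most $eN$ in $z$. The coefficient is therefore a fixed rational combination of its values at $z=0,\dots,eN$. Each value is a rank-one tensor. □

**Corollary 1.** *Assume ETH. No polynomial-time algorithm, given the rational CP factors of a positive tensor, approximates its maximum within a fixed polynomial in the largest rank of an unfolding.*

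*Proof.* Take the tensors of Theorem 1. Their cores commute, so every unfolding has rank at most $16^p$. Expand Eq.(5) into $(2p)!$ products of $2p$ additive functions and apply Lemma 6. This gives CP factors in time $2^{O(p\log p)}=2^{o(s)}$. The gap in Eq.(6) eventually exceeds every fixed polynomial in $16^p$. □

The number of components in this proof is large because of the expansion of the determinant. Let $\rho(d)$ be the least $\rho$ such that the $d\times d$ determinant is a limit of sums of $\rho$ products of $d$ complex linear forms in the matrix entries. Then $\rho(d)\le d!$. Also, $\rho(d)$ is at most the border tensor rank of the determinant and at most its border Waring rank.

**Theorem 3.** *Assume ETH. Suppose that for some constant $C\ge1$, a polynomial-time algorithm approximates within $R^C$ the maximum of every positive tensor given by rational CP factors, of either sign, with $R$ components. Then for all sufficiently large $d$,*

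$$\rho(d)\ge d^{\,c'd/C},\qquad c'=2^{-44}.$$

*Proof.* Fix a large $d$. Let $\kappa$ be the largest power of two with $2\kappa^{34}\le d$, and put $b=D^2=\kappa^{34}$. Then $d/2^{35}<b\le d/2$ and $p=bJ$. The numbers $\kappa$, $b$, $\lambda$ and $N$ do not depend on $s$.

The block structure of $\boldsymbol Y$ gives $x_{\boldsymbol i}=\prod_{j=1}^J\det\boldsymbol Z_j$. Here $\boldsymbol Z_j$ is the block matrix of Eq.(5) for the $j$-th block of $\boldsymbol Y$, padded with an identity matrix to size $d\times d$. Its entries are additive functions of magnitude at most $\lambda$, and $\det\boldsymbol Z_j\ge1$.

Choose a sum of $\rho=\rho(d)$ products of $d$ complex linear forms that is within $1/4$ of the determinant on the cube $[-\lambda,\lambda]^{d\times d}$. Its real part is a sum of at most $2^d\rho$ products of $d$ real linear forms. Perturb these to rational forms, obtaining a polynomial $\Delta$ within $1/2$ of the determinant on the cube. The polynomial $\Delta$ depends only on $d$, so it can be built into the reduction.

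Let $\tilde x_{\boldsymbol i}=\prod_j\Delta(\boldsymbol Z_j)$. Then

$$2^{-J}x_{\boldsymbol i}\le\tilde x_{\boldsymbol i}\le(3/2)^Jx_{\boldsymbol i}.$$

The new tensor is positive. By Lemma 4, its maximum separates satisfiable from unsatisfiable formulas by a factor of at least

$$3^{-J}\kappa^{bJ/9}\ge\kappa^{bJ/10}.$$

The new tensor is a sum of at most $(2^d\rho)^J$ products of $dJ$ additive functions. By Lemma 6, for large $s$ it has a CP decomposition with

$$R\le(4^d\rho)^J(dJN+1)\le(5^d\rho)^J$$

components. Since $\rho\le d!$ and $dJ\le2^{35}p$, this decomposition can be computed in time $2^{O(s\log\kappa/\kappa)}$, with an absolute constant in the exponent.

For large enough $d$, building the tensor and running the assumed algorithm take time $O(2^{\delta s})$. If $(5^d\rho)^C<\kappa^{b/10}$, this decides the formula and contradicts ETH. Therefore

$$\rho\ge5^{-d}\,\kappa^{b/(10C)}=5^{-d}\,b^{\,b/(340C)}.$$

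Since $b>d/2^{35}$, the right side is at least $d^{\,c'd/C}$ for all large $d$. □

In the other direction, suppose that $\rho(d)\le d^{o(d)}$ along some infinite sequence of $d$. Then Theorem 3 shows that ETH rules out every polynomial factor for signed CP tensors in polynomial time.

## 5 Sampling by Powers of the Entries

Sampling in proportion to $x_{\boldsymbol i}^k$, after any reweighting of the indices within each mode, reduces to computing sums

$$\sum_{\boldsymbol i}x_{\boldsymbol i}^k\prod_{n=1}^Nw_n(i_n)\tag{7}$$

with rational weights $w_n$. Indeed, these sums give all the conditional marginals. Access to them does not overcome the lower bound for commuting factorizations.

**Corollary 2.** *Assume ETH. No polynomial-time algorithm approximates the maximum of a positive tensor with a commuting factorization of width $R$ within $R^{c\log\log R}$, even if it may query Eq.(7) with weights of its choice and any integer $1\le k\le(\log R)^{1/40}$.*

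*Proof.* The sum in Eq.(7) equals

$$(\boldsymbol u^{\otimes k})^T\prod_{n=1}^N\Big(\sum_jw_n(j)\,(\boldsymbol A^{(n)}_j)^{\otimes k}\Big)\,\boldsymbol v^{\otimes k}.$$

It can be computed in time $R^{O(k)}$ times a polynomial in the lengths of the input and the query. On the instances of Theorem 1,

$$k\log R=O\big(s^{(34/35)(41/40)}\big)=o(s).$$

So all queries can be answered in total time $2^{o(s)}$, and the proof of Theorem 1 applies. □

## 6 Implementation Details

Two deterministic constructions remain. Both use standard derandomization.

**The groups.** Identify the clauses with distinct elements of a field of characteristic two whose size lies between $s$ and $2s$. Evaluate a random polynomial of degree at most $5$ at each clause, and keep $\log K$ bits of the value. This makes the groups $\gamma(C)$ uniform and $6$-wise independent, with $O(s^6)$ possible seeds.

Each variable has a uniform cell and shares a clause with at most six other variables. Two variables that share no clause have independent cells. So the number of variables in a given cell has mean at most $s/K^3$ and variance at most $7s/K^3$. By Chebyshev's inequality, it exceeds $2s/K^3$ with probability at most $7K^3/s$.

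Similarly, a given group has more than $2s/K$ clauses with probability at most $K/s$. The total failure probability is at most $(7K^6+K^2)/s<1$. Trying all seeds therefore finds a suitable assignment in polynomial time.

**The codewords.** Number the labels of each $t$ by distinct strings in $\{0,1\}^B$, where $B=\lceil s/\kappa^2\rceil\le2s/\kappa^2$. Choose $a_1,\dots,a_M\in\{0,1\}^B$ one at a time, each minimizing

$$\Phi_j=\sum_{w\ne0}\ \prod_{r\le j}\Big(1+\frac{(-1)^{\langle w,a_r\rangle}}\kappa\Big).$$

The average of $\Phi_j$ over $a_j$ is $\Phi_{j-1}$, so $\Phi_M\le2^B$. Set $\chi(w)_r=(-1)^{\langle w,a_r\rangle}$.

Let $w\ne w'$ and $\zeta=\langle\chi(w),\chi(w')\rangle$. Since $1+z\ge\exp(z-z^2)$ for $|z|\le1/2$, the term of $\Phi_M$ indexed by $w\oplus w'$ is at least $\exp(\zeta/\kappa-M/\kappa^2)$. All terms are positive, so

$$\zeta\le\kappa B+M/\kappa\le2M/\kappa.$$

This is Eq.(4). The construction takes time $2^{O(B)}\operatorname{poly}(s)$.

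## 7 Conclusion

We showed that, under ETH, the maximum of a tensor with commuting factors of width $R$ cannot be approximated in polynomial time within any polynomial in $R$. Low rank in every unfolding, positive entries and access to weighted power sums are together not enough for such a guarantee.

For CP tensors with $R$ counting the components, the question remains open. Under ETH, a polynomial-factor algorithm would have to use more than the commutativity of the factors, and its existence would imply a lower bound of $d^{\Omega(d)}$ on the border rank of the determinant.
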